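\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ot}{\tilde{\mathcal O}}
\newcommand{\td}{\tilde d}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Cover}{\mathrm{Cover}}
\newcommand{\alg}{\textsc{Sleeping-Politex}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Sleeping Politex and the Query Complexity of Local Planning\\ in Misspecified $q^\pi$-realizable MDPs}
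\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study planning with local access to a simulator in $\gamma$-discounted Markov decision processes in which the action-value function of every stationary deterministic policy is within $\epsilon$ of the span of $d$ features. With $H=1/(1-\gamma)$, the best suboptimality attainable with polynomially many queries is $\tilde\Theta(\sqrt dH\epsilon)$. Weisz, Gy\"orgy, Kozuno and Szepesv\'ari (2022) attain it with $\Ot(dH^4/\epsilon^2)$ queries, and ask whether the power of $H$ and the memory overhead of their planner are necessary. Neither is. Our first contribution is a planner with the same suboptimality that uses $\Ot(\min\{\log|\cA|,d\}H^3/\epsilon^2+d^{3/2}H^2/\epsilon)$ queries, where $\cA$ is the action set. This always saves a factor of $H$, and for small $\epsilon$ and polynomially many actions it saves a factor of $dH$. Our second contribution is a lower bound of $\tilde\Omega(\min\{\log|\cA|,d/H\}H^3/\epsilon^2)$, valid even with random access, when $d=\tilde\Omega(H^4)$ and the number of actions exceeds a fixed polynomial. In this regime, for small $\epsilon$ and up to $e^{d/H}$ actions, the two bounds match up to logarithmic factors. In terms of the suboptimality $\alpha$, the query complexity is then $\tilde\Theta(dH^5\log|\cA|/\alpha^2)$. Thus the $H^3/\alpha^2$ rate of tabular and linear MDPs is incompatible with optimal robustness to misspecification.
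\end{abstract}

\section{Introduction}\label{sec:intro}

How many calls to a simulator does it take to find a good policy in a large Markov decision process (MDP), given features that represent its value functions only approximately? We consider this question for \emph{local planning}. The planner is given an initial state $s_0$. It may query any action at any state that it has already seen, and it receives a reward and a next state. It can evaluate the features only at states that it has seen. This is the \emph{local access} model of \citet{yin2022}. In the stronger \emph{random access} model, all states and features are known in advance and any state may be queried. The planner must return a policy $\pi$ whose \emph{suboptimality} $v^\star(s_0)-v^\pi(s_0)$ is small. We call $\pi$ \emph{$\alpha$-optimal} if this quantity is at most $\alpha$.

We measure the quality of the features exactly as \citet{weisz2022} do.

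\begin{definition}[Uniform approximation error]\label{def:eps}
Let $\phi:\cS\times\cA\to\R^d$ satisfy $\|\phi(s,a)\|_2\le L$, and let $B>0$. The uniform approximation error of $\phi$ is
\[
\epsilon=\sup_\pi\ \inf_{\|\theta\|_2\le B}\ \sup_{s,a}\ |q^\pi(s,a)-\ip{\phi(s,a),\theta}|\,,
\]
where $\pi$ ranges over the stationary deterministic policies.
\end{definition}

Throughout, $\gamma$ is the discount factor and $H=1/(1-\gamma)$. Up to logarithmic factors, no planner with polynomial query cost can guarantee suboptimality below $\sqrt dH\epsilon$ \citep{du2020,lattimore2020,weisz2022}. \textsc{Confident MC-Politex} \citep{yin2022} reaches this level under local access. The \textsc{CAPI-Qpi-Plan} algorithm of \citet{weisz2022} does so at a lower cost: for any $\omega>0$, it finds an $\Ot((\epsilon+\omega)\sqrt dH)$-optimal policy with $\Ot(dH^4/\omega^2)$ queries. To our knowledge this is still the best published bound at this accuracy. Later work on $q^\pi$-realizability has addressed constraints \citep{tian2024} and learning without a simulator \citep{weisz2023,mhammedi2025,ke2026}. Our planner, \alg{} (Section~\ref{sec:main}), has the same accuracy under the same assumptions and needs fewer queries.

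\begin{theorem}\label{thm:main}
Let $\delta\in(0,1]$ and $\omega>0$, and put
\[
\td=\big\lceil 2d\big(1+\log_2(1+L^2B^2/\omega^2)\big)\big\rceil=\Ot(d),\qquad \Lambda=\min\{\log|\cA|,\td\}\,.
\]
With probability at least $1-\delta$, \alg{} returns a stationary policy $\pi$ with
\begin{equation}\label{eq:accuracy}
v^\star(s_0)-v^\pi(s_0)\le 24\big(1+\sqrt{\td}\big)(\epsilon+\omega)H\,.
\end{equation}
It uses only local access, and the number of its queries is at most
\begin{equation}\label{eq:queries}
\Ot\Big(\frac{\Lambda H^3}{\omega^2}+\frac{d^{3/2}H^2}{\omega}\Big)\,.
\end{equation}
For every action set, the number of queries is also $\Ot(dH^3/\omega^2)$.
\end{theorem}

The planner does not need to know $\epsilon$. Its output is randomized, whereas that of \textsc{CAPI-Qpi-Plan} is deterministic. We nevertheless assume realizability only for deterministic policies.

\textsc{CAPI-Qpi-Plan} and its output policy take $\Ot(d^2H)$ memory, and one evaluation of that policy takes $\Ot(d^3H|\cA|)$ operations. \citet{weisz2022} ask whether this overhead can be reduced. The next theorem removes the dependence on $H$ from both quantities.

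\begin{theorem}[Memory and computational cost]\label{thm:cost}
Suppose that $\log|\cA|\le\td$. In the real-number model of computation, \alg{} and its output policy each take $\Ot(d^2)$ memory. The policy can be evaluated at a state in $\Ot(d^2|\cA|)$ operations. The running time of the planner is $\Ot(d^2|\cA|)$ times the bound \eqref{eq:queries}.
\end{theorem}

The previous lower bound for finding an $\alpha$-optimal policy is $\Omega(d^2H^3/\alpha^2)$ \citep{weisz2022}. It is proved for linear MDPs with exponentially many actions. For linear MDPs with random access and $\alpha\le1/H$, it is attained up to logarithmic factors \citep{kitamura2023}. At $\alpha=\sqrt dH\epsilon$ it equals $dH/\epsilon^2$, which leaves room for saving two more powers of $H$. Our second main result rules this out.

\begin{theorem}[Query cost lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\gamma\in[1/2,1)$, $\epsilon>0$ and $\kappa\ge1$, let $d$ and $A$ be positive integers, and put $\alpha=\kappa\sqrt dH\epsilon$ and $\iota=\log(dH/\epsilon)$. Suppose that
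\[
\alpha\le cH,\qquad d\ge C\kappa^8\iota^7H^4,\qquad \log A\ge C\iota\,.
\]
Then there is a class of finite MDPs with $A$ actions and a common $d$-dimensional feature map, whose uniform approximation error is at most $\epsilon$ for $L=\sqrt d$ and $B=2\sqrt dH$, such that the following holds. Every planner with random access that returns an $\alpha$-optimal policy with probability at least $0.9$ on each member of the class makes, on some member, an expected number of queries of at least
\[
c\,\frac{H^3}{\kappa^2\epsilon^2}\,\min\Big\{\log A,\ \frac{d}{\kappa^4\iota^2H}\Big\}\,.
\]
\end{theorem}

For $\omega=\epsilon$ and these values of $L$ and $B$, the accuracy \eqref{eq:accuracy} corresponds to $\kappa=\Theta(\sqrt\iota)$. If $\epsilon\le d^{-3/2}$, the first term of \eqref{eq:queries} dominates. The two theorems therefore combine as follows.

\begin{corollary}\label{cor:tight}
Let $C'$ be a large enough absolute constant. Suppose that $\gamma\ge1/2$, $\epsilon\le d^{-3/2}$, $d\ge C'\iota^{11}H^4$ and $C'\iota\le\log|\cA|\le d/H$, and let $L=\sqrt d$ and $B=2\sqrt dH$. The minimax query cost of reaching the suboptimality $\alpha=48(1+\sqrt{\td})H\epsilon$ of Theorem~\ref{thm:main} (with $\omega=\epsilon$), with probability $0.9$, is
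\[
\tilde\Theta\Big(\frac{H^3\log|\cA|}{\epsilon^2}\Big)=\tilde\Theta\Big(\frac{dH^5\log|\cA|}{\alpha^2}\Big)
\]
under both local and random access.
\end{corollary}

Our bounds do not match when the number of actions is unrestricted. For $d=\tilde\Omega(H^4)$, they place the query cost between $dH^2/\epsilon^2$ and $dH^3/\epsilon^2$, where the earlier range was $dH/\epsilon^2$ to $dH^4/\epsilon^2$. Table~\ref{tab} gives a comparison.

\begin{table}[t]
\centering\small
\caption{Guarantees for $\omega=\epsilon$, without logarithmic factors. The first four rows are as reported by \citet{weisz2022}. The last two are lower bounds, each under the conditions of its theorem.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Result & Queries & Suboptimality & Access\\
\midrule
MC-LSPI \citep{lattimore2020} & $dH^4/\epsilon^2$ & $\sqrt dH^2\epsilon$ & random\\
\textsc{Confident MC-LSPI} \citep{yin2022} & $d^2H^4/\epsilon^2$ & $\sqrt dH^2\epsilon$ & local\\
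\textsc{Confident MC-Politex} \citep{yin2022} & $dH^5/\epsilon^4$ & $\sqrt dH\epsilon$ & local\\
\textsc{CAPI-Qpi-Plan} \citep{weisz2022} & $dH^4/\epsilon^2$ & $\sqrt dH\epsilon$ & local\\
Theorem~\ref{thm:main} & $\Lambda H^3/\epsilon^2+d^{3/2}H^2/\epsilon$ & $\sqrt dH\epsilon$ & local\\
\midrule
Lower bound of \citet{weisz2022} & $dH/\epsilon^2$ & $\sqrt dH\epsilon$ & random\\
Theorem~\ref{thm:lower} & $\min\{\log|\cA|,d/H\}H^3/\epsilon^2$ & $\sqrt dH\epsilon$ & random\\
\bottomrule
\end{tabular}
\end{table}

Our planner runs exponential weights at every state, as in \citet{evendar2009} and \textsc{Politex} \citep{abbasi2019}, on the growing core set of \citet{yin2022}. It takes just one rollout per core pair in each round and lets the errors average out over the rounds. Such averaging is a known property of mirror descent in MDPs \citep{vieillard2020,lan2023,kitamura2023}. The difficulty under local access is that a state may become covered by the core set only late in the run. Earlier planners then restart or return to earlier iterations. We treat the learner at an uncovered state as asleep, in the spirit of \citet{freund1997}, and start it when the state becomes covered. In the analysis, sleeping states follow an optimal policy, so they incur no regret. Completing a policy by an optimal one outside the cover is a device from the analysis of \citet{weisz2022}. The first prefix of the data that covers a state is also used by \citet{ke2026}, who stop updating the state at that time.

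In the lower bound, one hidden action gains about $\alpha/H$ per step and can be repeated forever. A planner would like to test a guess by repeating it $H$ times, since this would multiply the signal by $H$. In our instances a wrong guess leaves the loop at a constant rate, so the per-step gain has to be measured directly. This requires transition kernels that are far from linear. The main work is to show that their nonlinear parts are nearly orthogonal, and that the value function of a stationary policy correlates so little with them that $d$ features absorb the error. Hiding an action among nearly orthogonal vectors is an idea of \citet{du2020} and \citet{lattimore2020}. Making measurements expensive through slow transitions goes back at least to \citet{azar2013}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:sleep} analyzes policy optimization with sleeping states, and Section~\ref{sec:planning} applies it to local planning and proves Theorem~\ref{thm:main}. Appendix~\ref{app:random} extends realizability to randomized policies. Theorems~\ref{thm:cost} and~\ref{thm:lower} are proved in Appendices~\ref{app:cost} and~\ref{app:lower}.

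\section{Notation and preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|x\|_V^2=x^\top Vx$. The notation $\Ot,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $d,H,L,B$, the inverse accuracy and $1/\delta$, but not in $|\cA|$. A random variable $X$ is \emph{$\sigma$-subgaussian} if $\log\E e^{t(X-\E X)}\le t^2\sigma^2/2$ for all real $t$. By Hoeffding's lemma, a variable with values in an interval of length $H$ is $(H/2)$-subgaussian.

An MDP has a measurable state space $\cS$, a finite action set $\cA$ with $|\cA|\ge2$, a transition kernel $P$, and random rewards in $[0,1]$ with mean $r(s,a)$. Policies are stationary and possibly randomized unless stated otherwise. All maps are measurable. We write $\Pb_{\pi,s}$ and $\E_{\pi,s}$ for the law of, and the expectation over, the trajectory $(S_t,A_t)_{t\ge0}$ of $\pi$ started at $s$. The value functions are
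\[
v^\pi(s)=\E_{\pi,s}\sum_{t\ge0}\gamma^tr(S_t,A_t),\qquad q^\pi(s,a)=r(s,a)+\gamma\int v^\pi(s')\,P(\mathrm ds'|s,a)\,,
\]
and both take values in $[0,H]$. We fix a deterministic optimal policy $\pi^\star$, with value functions $v^\star$ and $q^\star$. For any two policies, the performance difference identity \citep{kakade2002} states that
\begin{equation}\label{eq:pdl}
v^{\pi'}(s)-v^\pi(s)=\E_{\pi',s}\sum_{t\ge0}\gamma^t\big(q^\pi(S_t,A_t)-v^\pi(S_t)\big)\,.
\end{equation}

\section{Policy optimization with sleeping states}\label{sec:sleep}

We first describe the policy update without reference to features. Each state $s$ has a fixed nonempty set $\cA_s\subseteq\cA$ with $\log|\cA_s|\le\Lambda$. There are $K$ rounds, and $\E_k$ denotes the expectation conditional on everything before round $k$. Round $k$ has a set $\cS_k\subseteq\cS$ of \emph{awake} states, which is determined before the round starts. The round produces an estimate $\hat q_k:\cS\times\cA\to\R$ and a flag $D_k\in\{0,1\}$. If $D_k=1$, the estimate is discarded. For a step size $\eta>0$, define
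\begin{equation}\label{eq:update}
\pi_k(a|s)\ \propto\ \one\{a\in\cA_s\}\exp\Big(\eta\sum_{t<k}(1-D_t)\one\{s\in\cS_t\}\,\hat q_t(s,a)\Big)\,.
\end{equation}
Let $\pi_k^+$ be the policy that follows $\pi_k$ on $\cS_k$ and $\pi^\star$ elsewhere. It appears only in the analysis.

\begin{assumption}\label{ass:est}
For some $\zeta\ge0$, the following hold.
\begin{enumerate}
\item[(i)] For all $k$, $s\in\cS_k$ and $a\in\cA$, we have $|\E_k\hat q_k(s,a)-q^{\pi_k^+}(s,a)|\le\zeta$.
\item[(ii)] For all $k$, $s\in\cS_k$ and $w\in\R^{\cA}$ with $\|w\|_1\le2$, the sum $\sum_aw_a\hat q_k(s,a)$ is $H$-subgaussian conditionally on everything before round $k$.
\item[(iii)] $\sum_{k=1}^KD_k\le\td$.
\item[(iv)] For every $s$ there is an $a_s\in\cA_s$ such that $q^\pi(s,\pi^\star(s))\le q^\pi(s,a_s)+\zeta$ for all $\pi$.
\end{enumerate}
\end{assumption}

The flag $D_k$ may depend on $\hat q_k$ in an arbitrary way.

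\begin{theorem}[Performance with sleeping states]\label{thm:sleep}
Under Assumption~\ref{ass:est},
\[
\frac1K\sum_{k=1}^K\E\big[v^\star(s_0)-v^{\pi_k^+}(s_0)\big]\le H\Big[\frac{\Lambda}{\eta K}+\eta H^2+3\zeta+\frac{\td}{K}\Big(2\zeta+H+H\sqrt{2\log(K+1)}\Big)\Big]\,.
\]
\end{theorem}

\begin{proof}
Fix a state $s$ and put
\[
X_k=\one\{s\in\cS_k\}\log\sum_a\pi_k(a|s)e^{\eta(\hat q_k(s,a)-\hat q_k(s,a_s))},\qquad
W_k=\one\{s\in\cS_k\}\big(q^{\pi_k^+}(s,a_s)-v^{\pi_k^+}(s)\big)\,.
\]
The potential $-\log\pi_k(a_s|s)$ is nonnegative, is at most $\Lambda$ for $k=1$, and changes by $(1-D_k)X_k$ in round $k$. Hence
\begin{equation}\label{eq:potential}
-\sum_kX_k\le\Lambda+\sum_kD_k(-X_k)\,.
\end{equation}
Suppose that $s\in\cS_k$. Jensen's inequality, (i) and (ii) give the first inequality below. Hoeffding's lemma for an action drawn from $\pi_k(\cdot|s)=\pi_k^+(\cdot|s)$ gives the second:
\begin{equation}\label{eq:drift}
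\E_kX_k\le\log\sum_a\pi_k(a|s)e^{\eta(q^{\pi_k^+}(s,a)-q^{\pi_k^+}(s,a_s))}+2\eta\zeta+\frac{\eta^2H^2}2
\le-\eta W_k+2\eta\zeta+\eta^2H^2\,.
\end{equation}
The resulting bound on $\E_kX_k$ also holds when $s\notin\cS_k$, as then $X_k=W_k=0$.

For the discarded rounds, let $Z_k=\one\{s\in\cS_k\}(\hat q_k(s,a_s)-\sum_a\pi_k(a|s)\hat q_k(s,a))$. Jensen's inequality gives $-X_k\le\eta Z_k$. By (i), $\E_kZ_k\le H+2\zeta$. By (ii), $Z_k-\E_kZ_k$ is $H$-subgaussian with mean zero. The subgaussian maximal inequality, which needs no independence, and (iii) yield
\[
\E\sum_kD_kZ_k\le\td\Big(H+2\zeta+\E\max_k(Z_k-\E_kZ_k)_+\Big)\le\td\Big(H+2\zeta+H\sqrt{2\log(K+1)}\Big)\,.
\]
Together with \eqref{eq:potential} and \eqref{eq:drift}, this gives
\[
\E\sum_kW_k\le\frac\Lambda\eta+K(2\zeta+\eta H^2)+\td\Big(H+2\zeta+H\sqrt{2\log(K+1)}\Big)\,.
\]
Finally, $q^{\pi_k^+}(s,\pi^\star(s))-v^{\pi_k^+}(s)\le W_k+\zeta$. For $s\in\cS_k$ this is (iv). For $s\notin\cS_k$ the left side is zero, because $\pi_k^+$ plays $\pi^\star(s)$. Apply \eqref{eq:pdl} with $\pi'=\pi^\star$ and $\pi=\pi_k^+$. The law of the trajectory of $\pi^\star$ depends neither on $k$ nor on the run, so the bound for a fixed $s$ can be integrated against it.
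\end{proof}

\section{Local access planning with $q^\pi$-realizability}\label{sec:planning}

We now construct estimates that satisfy Assumption~\ref{ass:est}. Put $\Delta=\omega\sqrt{\td}$. If $\Delta\ge1$, every policy satisfies \eqref{eq:accuracy}, and the planner returns one without any query. So assume that $\Delta<1$, and set
\begin{gather*}
\lambda=\omega^2/B^2,\qquad h=\lceil H\log(H/\omega)\rceil,\qquad \zeta=\big(1+\sqrt{\td}\big)(\epsilon+\omega),\\
\eta=\Delta/H^2,\qquad K_0=\td H/\Delta,\qquad K=\big\lceil\Lambda H^2/\Delta^2+K_0\log(eK_0)\big\rceil\,.
\end{gather*}
Note that $\gamma^hH\le\omega$ and $\Delta+\omega\le\zeta$.

\subsection{Estimation oracle}

Definition~\ref{def:eps} concerns deterministic policies, while our iterates are randomized. The following lemma shows that randomization costs nothing. For finite $\cS$ it follows from \citet[Corollary~1]{dadashi2019}, by which $v^\pi$ is a convex combination of the value functions of deterministic policies. Appendix~\ref{app:random} proves it for arbitrary measurable state spaces.

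\begin{lemma}\label{lem:random}
For every stationary policy $\pi$, all state-action pairs $z_1,\dots,z_n$ and all $w\in\R^n$,
\[
\Big|\sum_iw_iq^\pi(z_i)\Big|\le B\Big\|\sum_iw_i\phi(z_i)\Big\|_2+\epsilon\|w\|_1\,.
\]
\end{lemma}

As in \citet{yin2022} and \citet{weisz2022}, a list $C=(z_1,\dots,z_n)$ of state-action pairs, the \emph{core set}, defines
\[
V(C)=\lambda I+\sum_{i=1}^n\phi(z_i)\phi(z_i)^\top,\qquad
\Cover(C)=\{s:\|\phi(s,a)\|_{V(C)^{-1}}\le1\text{ for all }a\in\cA\}\,.
\]
Appending a pair to $C$ can only enlarge the cover. We append a pair $z$ only if $\|\phi(z)\|_{V(C)^{-1}}>1$, which at least doubles $\det V(C)$. With $t=n/d$, it follows that
\[
2^t\le1+tL^2/\lambda\le(1+t)(1+L^2/\lambda)\le2^{t/2+1}(1+L^2/\lambda)\,.
\]
Therefore, at all times,
\begin{equation}\label{eq:size}
|C|\le\td\,.
\end{equation}

\begin{lemma}\label{lem:estimate}
Let $\pi$ be a policy and let $|C|\le\td$. For each $z_i\in C$, let $G_i$ be the discounted return of an independent $h$-step trajectory that starts at $z_i$ and then follows $\pi$. Put
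\[
\hat q(s,a)=\Big\langle\phi(s,a),\,V(C)^{-1}\sum_i\phi(z_i)G_i\Big\rangle\,.
\]
Then for every $s\in\Cover(C)$ we have $|\E\hat q(s,a)-q^\pi(s,a)|\le\zeta$ for all $a$, and $\sum_aw_a\hat q(s,a)$ is $H$-subgaussian whenever $\|w\|_1\le2$.
\end{lemma}

\begin{proof}
Write $V=V(C)$ and $b_i(a)=\phi(s,a)^\top V^{-1}\phi(z_i)$, so that $\hat q(s,a)=\sum_ib_i(a)G_i$. Then $\|b(a)\|_2\le\|\phi(s,a)\|_{V^{-1}}\le1$, and hence $\|b(a)\|_1\le\sqrt{\td}$. The vector $\phi(s,a)-\sum_ib_i(a)\phi(z_i)=\lambda V^{-1}\phi(s,a)$ has norm at most $\sqrt\lambda$. By Lemma~\ref{lem:random},
\[
\Big|q^\pi(s,a)-\sum_ib_i(a)q^\pi(z_i)\Big|\le\omega+\epsilon\big(1+\sqrt{\td}\big)\,.
\]
Since $|\E G_i-q^\pi(z_i)|\le\omega$, the first claim follows. For the second, $\sum_aw_a\hat q(s,a)$ is a linear combination of the independent variables $G_i\in[0,H]$ whose coefficient vector has Euclidean norm at most $2$.
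\end{proof}

It remains to choose the sets $\cA_s$. If $\log|\cA|\le\td$, let $\cA_s=\cA$. Otherwise, scan the actions in a fixed order, and keep an action if its feature vector at $s$ is more than $\omega/B$ away from those of all actions kept so far. A volume comparison gives $\log|\cA_s|\le d\log(1+2LB/\omega)\le\td$. In either case some $a_s\in\cA_s$ has features within $\omega/B$ of those of $\pi^\star(s)$. Lemma~\ref{lem:random} then gives
\begin{equation}\label{eq:net}
|q^\pi(s,\pi^\star(s))-q^\pi(s,a_s)|\le\omega+2\epsilon\le\zeta\qquad\text{for all }\pi\,.
\end{equation}

\subsection{Main algorithm}\label{sec:main}

One run of the planner is given in Algorithm~\ref{alg:run}. It keeps the sum $\Theta$ of its least-squares parameters. Whenever the core set grows, it saves a snapshot of this sum. For $s\in\Cover(C)$, let $i(s)\ge0$ be the length of the shortest prefix of $C$ that covers $s$. The current policy is
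\begin{equation}\label{eq:policy}
\pi(a|s)\ \propto\ \one\{a\in\cA_s\}\exp\big(\eta\ip{\phi(s,a),\Theta-\Theta^{(i(s))}}\big)\qquad\text{for }s\in\Cover(C)\,,
\end{equation}
and it is uniform on $\cA_s$ at all other states.

\begin{algorithm}[t]
\caption{One run of \alg}\label{alg:run}
\begin{algorithmic}[1]
\State $C\gets()$, $\Theta\gets0$, $\Theta^{(0)}\gets0$; draw $k^\dagger$ uniformly from $[K]$
\For{$k=1$ to $k^\dagger-1$}
  \State let $\pi$ be the policy \eqref{eq:policy}
  \State roll out $\pi$ for $h$ steps, once from $s_0$ and once from each $z_i\in C$
  \State interrupt the round as soon as $\pi$ would have to act at a state $s\notin\Cover(C)$
  \If{the round was interrupted at $s$}
    \State append to $C$ a pair $(s,a)$ with $\|\phi(s,a)\|_{V(C)^{-1}}>1$
    \State $\Theta^{(|C|)}\gets\Theta$
  \Else
    \State $\Theta\gets\Theta+V(C)^{-1}\sum_i\phi(z_i)G_i$, where $G_i$ is the discounted return from $z_i$
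  \EndIf
\EndFor
\State \Return the policy \eqref{eq:policy}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:run}
The policy $\pi$ returned by Algorithm~\ref{alg:run} satisfies $\E[v^\star(s_0)-v^\pi(s_0)]\le11H\zeta$.
\end{lemma}

\begin{proof}
For the analysis, let the loop continue for $K$ rounds. Let $\cS_k$ be the cover at the start of round $k$, and let $D_k$ indicate that the round is interrupted. For $s\in\cS_k$, the vector $\Theta-\Theta^{(i(s))}$ is the sum of the updates from the earlier uninterrupted rounds in which $s$ was covered. Thus the policy used in round $k$ is the policy $\pi_k$ of \eqref{eq:update}, where $\hat q_t$ is the least-squares estimate of each uninterrupted round $t$. The output is $\pi_{k^\dagger}$.

We define $\hat q_k$ for all rounds by a coupling. In round $k$, draw conditionally independent $h$-step trajectories of $\pi_k^+$, one from $s_0$ and one from each core pair. As $\pi_k$ and $\pi_k^+$ agree on $\cS_k$, the rollouts of the planner can be taken to be these trajectories, revealed up to the interruption. Define $\hat q_k$ from the returns of the complete trajectories. If $D_k=0$, this is the estimate that the planner computes.

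Parts (i) and (ii) of Assumption~\ref{ass:est} now follow from Lemma~\ref{lem:estimate} applied to $\pi_k^+$. Part (iii) follows from \eqref{eq:size}, and part (iv) is \eqref{eq:net}. Our parameters satisfy
\[
\frac\Lambda{\eta K}\le\Delta,\qquad \eta H^2=\Delta,\qquad \frac{\td H}K\le\Delta,\qquad \frac{\td H\sqrt{2\log(K+1)}}K\le2\Delta\,.
\]
For the last bound, note that $\sqrt{\log(x+1)}/x$ decreases for $x\ge1$, and that $\log(x+1)\le2\log(eK_0)$ at $x=K_0\log(eK_0)$. Theorem~\ref{thm:sleep} therefore gives
\[
\E\big[v^\star(s_0)-v^{\pi_{k^\dagger}^+}(s_0)\big]\le H(5\Delta+5\zeta)\le10H\zeta\,.
\]

The trajectories of $\pi_k$ and $\pi_k^+$ from $s_0$ can be coupled to agree until they meet a state outside $\cS_k$. The conditional probability that this happens before time $h$ is at most $\E_kD_k$. Hence $v^{\pi_k^+}(s_0)-v^{\pi_k}(s_0)\le H\,\E_kD_k+\omega$. Averaged over $k$, the expectation of the right side is at most $H\td/K+\omega\le\zeta$.
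\end{proof}

\alg{} makes $J=\lceil\log_2(2/\delta)\rceil$ independent runs of Algorithm~\ref{alg:run}. It evaluates each resulting policy by the average return of $n=\lceil\log(4J/\delta)/(2\Delta^2)\rceil$ uninterrupted $h$-step rollouts from $s_0$. It returns the policy with the largest average.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:run} and Markov's inequality, each run is $22H\zeta$-optimal with probability at least $1/2$. So at least one run is, except with probability $\delta/2$. By Hoeffding's inequality, all $J$ averages are within $H\Delta+\omega\le H\zeta$ of the true values, except with probability $\delta/2$. On both events the output is $24H\zeta$-optimal, which is \eqref{eq:accuracy}.

Every query is made at a state that has been seen before. The number of queries is at most
\[
Jh\big(K(\td+1)+n\big)=\Ot\Big(H\Big(\frac{\Lambda H^2}{\omega^2}+\frac{\td^{3/2}H}{\omega}\Big)\Big)\,,
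\]
which is \eqref{eq:queries}. Since $\Lambda\le\td$ and $\omega\sqrt{\td}<1$, it is also $\Ot(dH^3/\omega^2)$.
\end{proof}

\section{Conclusions and future work}

Under approximate $q^\pi$-realizability, the optimal suboptimality $\Ot(\sqrt dH\epsilon)$ can be reached with local access and $\Ot(dH^3/\epsilon^2)$ queries. For small $\epsilon$, the factor $d$ can be replaced by $\log|\cA|$. In the regime of Corollary~\ref{cor:tight}, the resulting bound is optimal in all parameters up to logarithmic factors, even among planners with random access.

Several cases remain open. For more than $e^{d/H}$ actions, our bounds differ by a factor of up to $H$. The lower bound requires $d=\tilde\Omega(H^4)$ and an action set too large to be queried exhaustively, so it says nothing about small dimensions or a constant number of actions. We also do not know whether the second term of \eqref{eq:queries} is necessary, or whether the same guarantees are possible with a deterministic output policy.

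\appendix

\section{Proof of Lemma~\ref{lem:random}}\label{app:random}

For deterministic policies the claim is immediate from Definition~\ref{def:eps}. Define the finite signed measure $\nu=\gamma\sum_iw_iP(\cdot|z_i)$, and let $F(\pi)=\int v^\pi\,\mathrm d\nu$. Then $\sum_iw_iq^\pi(z_i)-F(\pi)$ does not depend on $\pi$. Since $w$ may be replaced by $-w$, it suffices to find, for each $\pi$ and each $\vartheta>0$, a deterministic policy $\bar\pi$ with $F(\bar\pi)\ge F(\pi)-\vartheta$. We may assume that $\nu\ne0$ and, after scaling, that $|\nu|$ is a probability measure. Below, $\Pb_\rho$ and $\E_\rho$ refer to trajectories of $\rho$ with $S_0$ drawn from $|\nu|$.

\paragraph{Reduction to a countably generated space.}
Start with the algebra generated by the rational superlevel sets of the functions $r(\cdot,a)$ and $\pi(a|\cdot)$. Repeatedly enlarge it by the rational superlevel sets of $P(E|\cdot,a)$, for all $a$ and all $E$ in the current algebra. The union of these algebras is countable. Let $\mathcal G$ be the $\sigma$-algebra that it generates. By the monotone class theorem, $P(E|\cdot,a)$ is $\mathcal G$-measurable for every $E\in\mathcal G$. Restricting the MDP to $\mathcal G$ leaves the values of $\mathcal G$-measurable policies unchanged, so we work with $\mathcal G$ from now on.

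Let $\mathcal U_1,\mathcal U_2,\dots$ be successively finer finite partitions that generate $\mathcal G$. Write $s\sim s'$ if none of them separates $s$ from $s'$. In that case no measurable set does.

\paragraph{Rounding on one set.}
Let $\rho$ be a policy and $U$ a measurable set. Let $\tau\ge0$ be the first time at which the state is in $U$, with the convention $\gamma^\infty=0$, and let
\[
\bar\nu(E)=\int\nu(\mathrm ds)\,\E_{\rho,s}\big[\gamma^\tau\one\{S_\tau\in E\}\big]\,.
\]
Let $U=U^+\cup U^-$ be a Hahn decomposition for $\bar\nu$. Define $\rho_U$ to play the first maximizer of $q^\rho(s,\cdot)$ on $U^+$, to play the first minimizer on $U^-$, and to follow $\rho$ elsewhere. The two policies agree before time $\tau$, so
\[
F(\rho_U)-F(\rho)=\int(v^{\rho_U}-v^\rho)\,\mathrm d\bar\nu\,.
\]
The mean advantage $\sum_a\rho_U(a|s)q^\rho(s,a)-v^\rho(s)$ lies in $[0,H]$ on $U^+$, lies in $[-H,0]$ on $U^-$, and vanishes elsewhere. Equivalent states lie in the same one of these sets. By \eqref{eq:pdl}, for $s\in U^\pm$,
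\[
\pm\big(v^{\rho_U}(s)-v^\rho(s)\big)\ge-H\,\E_{\rho_U,s}\sum_t\gamma^t\one\{S_t\in U,\ S_t\not\sim s\}\,.
\]
Let $\tau'$ be the first time $t>\tau$ with $S_t\in U$ and $S_t\not\sim S_\tau$. Since $|\bar\nu|(E)\le\E_\rho[\gamma^\tau\one\{S_\tau\in E\}]$, we obtain $F(\rho)-F(\rho_U)\le H^2\,\E_{\rho_U}\gamma^{\tau'}$.

Let $\rho^{t,a}$ be the history-dependent policy that follows $\rho$, except that from time $t$ onward it plays $a$ at all states equivalent to $S_t$. It does not depend on $U$. On the event that $\tau=t$ and $\rho_U$ plays $a$ at $S_t$, the policies $\rho_U$ and $\rho^{t,a}$ agree before time $\tau'$. Therefore
\[
F(\rho)-F(\rho_U)\le H^2\sum_a\sum_{t<t'}\gamma^{t'}\,\Pb_{\rho^{t,a}}\big(S_t,S_{t'}\in U,\ S_t\not\sim S_{t'}\big)\,.
\]
The event that $S_t\not\sim S_{t'}$ and that the two states share a cell of $\mathcal U_n$ decreases to the empty set as $n$ grows. By dominated convergence, for every $\rho$ and every measurable $X$,
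\begin{equation}\label{eq:round}
\sum_{U\in\mathcal U_n}\big(F(\rho)-F(\rho_{U\setminus X})\big)_+\longrightarrow0\qquad(n\to\infty)\,.
\end{equation}

\paragraph{Exhaustion.}
Let $\mu=\sum_{t\ge0}2^{-t-1}\Pb_{\mathrm{unif}}(S_t\in\cdot)$, where $\mathrm{unif}$ is the uniformly random policy. Call $(X,\rho)$ \emph{admissible} if $\rho$ is deterministic on $X$, equals $\pi$ off $X$, and satisfies $F(\rho)\ge F(\pi)-\vartheta\mu(X)$. An \emph{extension} of $(X,\rho)$ is an admissible pair $(X',\rho')$ with $X'\supseteq X$ and $\rho'=\rho$ on $X$.

An admissible pair with $\mu(X)<1$ has an extension of strictly larger measure. Indeed, take $n$ so large that the sum in \eqref{eq:round} is less than $\vartheta(1-\mu(X))$. Then some cell $U$ has $\mu(U\setminus X)>0$ and contributes at most $\vartheta\mu(U\setminus X)$ to the sum. The pair $(X\cup U,\rho_{U\setminus X})$ is the required extension.

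Start with $(X_1,\rho_1)=(\emptyset,\pi)$. Let $(X_{i+1},\rho_{i+1})$ be an extension of $(X_i,\rho_i)$ whose measure is within $1/i$ of the supremum over all extensions. Let $X=\bigcup_iX_i$, and let $\rho$ be the pointwise limit of the $\rho_i$. By \eqref{eq:pdl},
\[
|F(\rho)-F(\rho_i)|\le H\,\E_\rho\sum_t\gamma^t\one\{S_t\in X\setminus X_i\}\longrightarrow0\,,
\]
so $(X,\rho)$ is admissible. Any extension of it extends every $(X_i,\rho_i)$, and hence has measure at most $\mu(X)$. Thus $\mu(X)=1$. Since the uniform policy gives positive probability to every action, a trajectory of any policy started from $|\nu|$ almost surely avoids a given $\mu$-null set. We may therefore replace $\rho$ by a fixed action off $X$ without changing $F$. This gives $\bar\pi$. \qed

\section{Efficient implementation and proof of Theorem~\ref{thm:cost}}\label{app:cost}

Here $\cA_s=\cA$. Let $V_i$ be the matrix of the first $i$ core pairs. By the Sherman--Morrison formula,
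\[
V_i^{-1}=\lambda^{-1}I-\sum_{t\le i}y_ty_t^\top,\qquad y_t=\frac{V_{t-1}^{-1}\phi(z_t)}{\big(1+\|\phi(z_t)\|^2_{V_{t-1}^{-1}}\big)^{1/2}}\,.
\]
The policy \eqref{eq:policy} is stored as the vectors $y_t$, the snapshots $\Theta^{(i)}$ and $\Theta$. These are $\mathcal O(d\td)$ numbers. The planner also stores the core pairs with their features, and the best policy from its earlier runs. This proves the memory bounds.

For one action, the numbers $\|\phi(s,a)\|^2_{V_i^{-1}}$ for all $i$ are obtained by a running sum in $\mathcal O(d\td)$ operations. One pass over the actions thus decides whether $s$ is covered, and finds either $i(s)$ or an uncovered action. Two more passes normalize \eqref{eq:policy} and sample from it. Each step of a rollout therefore costs $\mathcal O(d\td|\cA|)$ operations. The remaining work is $\mathcal O(d\td|\cA|)$ per round, and there are at most $JK$ rounds. \qed

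\section{Query cost lower bound with random access}\label{app:lower}

We prove Theorem~\ref{thm:lower}. Symbols introduced in this appendix are local to it. We choose absolute constants in the following order: $C_1$ large, $c_1$ small, $c_2$ small, and finally the constants $C$ (large) and $c$ (small) of the theorem. The notation $\lesssim$ hides absolute constants that depend on none of these. Put
\begin{gather*}
g=16\alpha/H=16\kappa\sqrt d\,\epsilon,\qquad \Gamma=C_1\kappa\sqrt\iota,\qquad m=\lceil\Gamma^2H\rceil,\qquad \tau=\frac1{\Gamma\sqrt m}\le\frac1{\Gamma^2},\\
d_0=\lfloor d/4\rfloor,\qquad n_0=\lceil60m^2\iota\rceil,\qquad n=\Big\lfloor\frac{d_0}{2n_0m}\Big\rfloor,\qquad \rho=\sqrt{30\iota/n},\\
\Lambda_0=\min\Big\{\log A,\frac d{\kappa^4\iota^2H}\Big\},\qquad N=\lceil e^{4\iota}\rceil,\qquad M=\lceil e^{c_1\Lambda_0}\rceil,\qquad T=\Big\lceil\frac{c_2\Lambda_0H^3}{\kappa^2\epsilon^2}\Big\rceil\,.
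\end{gather*}
The hypotheses give $g\le16c$, $\iota\ge2$ and $\Lambda_0\ge C\iota$. Also $T\le e^{3\iota}$ and $N\le e^{5\iota}$. Hence
\begin{equation}\label{eq:sizes}
4T\le N\le M^{1/3},\qquad NM\le A\,.
\end{equation}
The hypothesis on $d$ gives $m^4\iota^3\le16C_1^8d/C$. So $n\ge1$ and $\rho^2\lesssim m^3\iota^2/d$, and $m\iota\rho^2$ is as small as we wish when $C$ is large. Since $d_0\rho^7\lesssim m^3\iota^2\rho^5$, we get
\begin{equation}\label{eq:rho}
\rho\le m^{-1/2},\qquad d_0\rho^7\le m\le\sqrt{d_0}\,.
\end{equation}

\subsection{The hard MDPs}

There will be $N$ classes of actions, with $M$ actions in each. We first construct the transition kernels of the classes.

\begin{lemma}\label{lem:words}
There are words $w_j\in[m]^{n_0}$ and vectors $a_j\in\{\pm1\}^n$, for $j\in[N]$, such that for all distinct $j,j',j''$:
\begin{enumerate}
\item[(a)] the fraction $o_{jj'}$ of positions at which $w_j$ and $w_{j'}$ agree satisfies $|o_{jj'}-1/m|\le m^{-3/2}$;
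\item[(b)] the fraction of positions at which $w_j$, $w_{j'}$ and $w_{j''}$ all agree is at most $2/m^2$;
\item[(c)] $\rho_{jj'}=\ip{a_j,a_{j'}}/n$ satisfies $|\rho_{jj'}|\le\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all entries independently and uniformly. For given indices, Chernoff's bound shows that (a) and (b) each fail with probability at most $2e^{-n_0/(3m^2)}\le2e^{-20\iota}$. By Hoeffding's inequality, (c) fails with probability at most $2e^{-15\iota}$. A union bound with $N\le e^{5\iota}$ finishes the proof.
\end{proof}

Let $Y=[n_0]\times[m]\times\{\pm e_1,\dots,\pm e_n\}^7$, where $e_1,\dots,e_n$ is the standard basis of $\R^n$. Let $\mu$ be the uniform distribution on $Y$, and let $\|\cdot\|_\mu$ be the norm of $L_2(\mu)$. For $y=(l,i,k_1,\dots,k_7)$, put
\[
I_j(y)=\one\{w_j(l)=i\},\qquad z_{j,t}(y)=\ip{a_j,k_t}\in\{\pm1\}\,.
\]
With $\sigma=768/769$, define the following functions on $Y$:
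\[
\nu_j=\sigma mI_j\Big(1+\frac16\sum_{t=1}^7z_{j,t}\Big),\qquad R_j=-\frac{\sigma m}6I_j\prod_{t=1}^7z_{j,t},\qquad P_j=\nu_j+R_j,\qquad Q_j=(\nu_j)_+\,.
\]
We regard them as densities with respect to $\mu$. For example, $P_jf=\int P_jf\,\mathrm d\mu$ and $P_j(E)=P_j\one_E$. The function $\nu_j$ is the part of $P_j$ that the features will represent exactly.

Let $Y_j=\{\nu_j>0\}$. This is the set on which $I_j=1$ and the seven signs $z_{j,t}$ are not all negative. On $Y_j$ we have $\nu_j\ge\sigma m/6=|R_j|$. If $I_j=1$ and all signs are negative, then $\nu_j=-\sigma m/6$ and $P_j=0$. Under $\mu$ the signs are independent and uniform, and they are independent of $I_j$, which has mean $1/m$. Consequently:
\begin{itemize}
\item $R_j(Y)=0$ and $P_j(Y)=\nu_j(Y)=\sigma$. Moreover $0\le P_j\le3mI_j$, and $P_j$ vanishes off $Y_j$.
\item $Q_j(Y)=\sigma(1+\frac1{6\cdot128})=1$. Moreover $Q_j\ge\sigma m/6$ on $Y_j$, and $Q_j$ vanishes off $Y_j$.
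\item $Q_j-\nu_j$ is nonnegative, has mass $1-\sigma$, and vanishes on $Y_j$.
\end{itemize}

\begin{lemma}\label{lem:kernels}
Let $\bar p=127\sigma/(128m)$, $J\subseteq[N]$ and $f:Y\to\R$.
\begin{enumerate}
\item[(a)] For $j\ne j'$, we have $P_j(Y_{j'})\le2\sigma/m$, $|P_j(Y_{j'})-\bar p|\lesssim m^{-3/2}$ and $|R_j(Y_{j'})|\le\rho^7/m$.
\item[(b)] If $|J|\le d_0$, then $\sum_{j\in J}(R_jf)^2\le2m\|f\|_\mu^2$.
\item[(c)] Suppose that $f$ vanishes off $Y_{j'}$ for some $j'\notin J$. If $|J|\le d_0$, then $\sum_{j\in J}(R_jf)^2\le2\|f\|_\mu^2$. If $|J|\le m$, then $\sum_{j\in J}(P_jf)^2\le36\|f\|_\mu^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $\mu$, the seven pairs $(z_{j,t},z_{j',t})$ are independent of each other and of $(l,i)$. Each takes the value $(z,z')$ with probability $(1+\rho_{jj'}zz')/4$. Thus $P_j(Y_{j'})=\sigma o_{jj'}\,p(\rho_{jj'})$ for a fixed polynomial $p$ that maps $[-1,1]$ to $[0,1]$ and has $p(0)=127/128$. The first two claims of (a) follow from Lemma~\ref{lem:words} and \eqref{eq:rho}. Since $\one_{Y_{j'}}=I_{j'}(1-\prod_t\frac{1-z_{j',t}}2)$, we also have $R_j(Y_{j'})=\frac\sigma6o_{jj'}(-\rho_{jj'}/2)^7$. This gives the third claim.

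For any functions $G_j$, the sum $\sum_{j\in J}(G_jf)^2$ is at most $\|f\|_\mu^2$ times the largest absolute row sum of their Gram matrix. For distinct indices, Lemma~\ref{lem:words} gives $\int I_jI_{j'}\,\mathrm d\mu\le2/m^2$ and $\int I_jI_{j'}I_{j''}\,\mathrm d\mu\le2/m^3$. Furthermore, $\int\prod_tz_{j,t}z_{j',t}\,\mathrm d\mu=\rho_{jj'}^7$. The entries of the relevant Gram matrices are therefore bounded in absolute value as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
$G_j$ & $R_j$ & $R_jI_{j'}$ & $P_jI_{j'}$\\
\midrule
diagonal & $m$ & $1$ & $18$\\
off-diagonal & $\rho^7$ & $\rho^7/m$ & $18/m$\\
\bottomrule
\end{tabular}
\end{center}
Here the last two columns refer to pointwise products. Parts (b) and (c) follow, using $d_0\rho^7\le m$.
\end{proof}

An action is a pair $b=(j,i)\in[N]\times[M]$, and $j$ is its \emph{class}. Each action has a vector $u_b\in\R^{d_0}$. These vectors are chosen in Lemma~\ref{lem:code} below, and they satisfy
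\begin{equation}\label{eq:code}
\tfrac12\le\|u_b\|_2\le2,\qquad |\ip{u_b,u_{b'}}|\le\tau\quad\text{for }b\ne b'\,.
\end{equation}
The \emph{decision states} are $s_0$ and the points of $\bigcup_jY_j$. An action of class $j$ is \emph{available} at $s_0$ and on $Y_j$. At a decision state, every unavailable action, and each of the $A-NM$ surplus actions, is a copy of the first available action, and we identify it with that action. There is also a \emph{lottery state} $\ell_b$ for each $b\in[N]\times[M]$, and there are two absorbing states $s_+$ and $s_-$. At these states all actions have the same effect.

Let $\chi=g(1-\gamma^2)/(\gamma^2(1-\sigma))$. Then $\chi\lesssim g/H$, so $\chi\le1/16$ when $c$ is small. For $\|u\|_2\le2$, define an auxiliary MDP $\mathsf M_u^0$ as follows.
\begin{itemize}
\item Rewards are deterministic. They equal $1$ at $s_+$, $0$ at $s_-$, and $1/2$ everywhere else.
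\item At a decision state, an available action $b$ of class $j$ leads to $y\in Y_j$ with probability $P_j(y)\mu(y)$, and to $\ell_b$ with probability $1-\sigma$.
\item The state $\ell_b$ leads to itself with probability $\gamma$, and to $s_\pm$ with probability $(1-\gamma)(\frac12\pm\chi\ip{u_b,u})$.
\end{itemize}
The hard class has one MDP $\mathsf M_\beta$ for each $\beta\in[N]\times[M]$. Write $*$ for the class of $\beta$, and put $r_b=g\ip{u_b,u_\beta}$. The MDP $\mathsf M_\beta$ equals $\mathsf M^0_{u_\beta}$ with one exception:
\begin{itemize}
\item At a decision state, an available action $b$ of class $*$ has reward $1/2+r_b$ and leads to $y\in Y_*$ with probability $Q_*(y)\mu(y)$.
\end{itemize}
By \eqref{eq:code}, $g/4\le r_\beta\le4g$, and $|r_b|\le\tau g$ for $b\ne\beta$.

\subsection{The approximation error}

Fix $\beta$ and a stationary deterministic policy $\pi$ in $\mathsf M_\beta$. We center all values by subtracting $H/2$, and write $v=v^\pi-H/2$. Then $v(s_\pm)=\pm H/2$. The Bellman equation at $\ell_b$ gives
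\[
v(\ell_b)=\frac{\gamma\chi\ip{u_b,u_\beta}}{1-\gamma^2}=\frac{r_b}{\gamma(1-\sigma)}\,.
\]
Hence, for an available action $b$ of class $j$ at any decision state $s$,
\begin{equation}\label{eq:q}
q^\pi(s,b)=H/2+r_b+x_j,\qquad\text{where }x_*=\gamma Q_*v\ \text{ and }\ x_j=\gamma P_jv\ \text{ for }j\ne*\,.
\end{equation}
Let $\bar x$ be the solution of
\begin{equation}\label{eq:xbar}
\bar x=\gamma\big(\sigma\bar x+\bar p(x_*-\bar x)\big),\qquad\text{that is,}\qquad \bar x=\frac{\gamma\bar p}{1-\gamma\sigma+\gamma\bar p}\,x_*\,.
\end{equation}
Extend $v$ to all of $Y$ by setting $v=\bar x$ at the points that are not states. This does not affect \eqref{eq:q}. The part of \eqref{eq:q} that we need to control is the vector $\psi\in\R^N$ with entries
\[
\psi_j=x_j-\gamma\nu_jv\,.
\]
For a vector $\xi$, let $\|\xi\|_{(k)}$ be the largest Euclidean norm of its restriction to at most $k$ coordinates. This is a norm. For a positive integer $t$, it satisfies
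\begin{equation}\label{eq:weights}
\sum_jp_j\xi_j^2\le t\|\xi\|_{(k)}^2\qquad\text{whenever }0\le p_j\le1\text{ and }\sum_jp_j\le tk\,.
\end{equation}

\begin{lemma}\label{lem:misfit}
We have $\max_{j\ne*}|x_j|\lesssim g/\Gamma^2$ and $\|\psi\|_{(d_0)}\lesssim g/\Gamma$.
\end{lemma}

\begin{proof}
For a state $y\in Y$, let $b(y)$ be the action chosen by $\pi$, and let $j(y)$ be its class. Then $y\in Y_{j(y)}$ and $v(y)=r_{b(y)}+x_{j(y)}$. Let $U=\{y:j(y)=*\}\subseteq Y_*$. We use the decomposition
\begin{equation}\label{eq:decomp}
v=\bar x+(x_*-\bar x)\one_{Y_*}+f_1+f_0,\qquad f_1=(v-x_*)\one_{Y_*},\qquad f_0=(v-\bar x)\one_{Y\setminus Y_*}\,.
\end{equation}

\emph{Step 1: uniform bounds.} Since $|r_b|\le4g$, equation \eqref{eq:q} gives $|v|\le4gH$ at the decision states, and $|x_*|\le4gH$. Let $X=\max_{j\ne*}|x_j|$. At the states in $Y\setminus U$ we have $|v|\le\tau g+X$. By Lemma~\ref{lem:kernels}(a), $X\le8gH/m+\sigma(\tau g+X)$. Thus $X\lesssim g/\Gamma^2$, which is the first claim. By \eqref{eq:xbar}, $|x_*-\bar x|\le4gH$ and $|\bar x|\lesssim g/\Gamma^2$. Hence
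\begin{equation}\label{eq:small}
|v|\lesssim g/\Gamma^2\qquad\text{on }Y\setminus U\,.
\end{equation}

\emph{Step 2: the bound on $f_1$.} The idea is that $|x_*|$ can be large only if the stationary policy $\pi$ rarely leaves class $*$. By \eqref{eq:small}, for large $C_1$ we can write $f_1=-x_*\one_{Y_*\setminus U}+\tilde f$ with $|\tilde f|\le4g$. On the other hand, $Q_*f_1=Q_*v-x_*=(1/\gamma-1)x_*$. It follows that
\[
x_*\big(1/\gamma-1+Q_*(Y_*\setminus U)\big)=Q_*\tilde f,\qquad\text{so}\qquad |x_*|\,Q_*(Y_*\setminus U)\le4g\,.
\]
Therefore $Q_*(f_1^2)\le2x_*^2Q_*(Y_*\setminus U)+32g^2\lesssim g^2H$. As $Q_*\ge\sigma m/6$ on $Y_*$,
\begin{equation}\label{eq:f1}
\|f_1\|_\mu^2\lesssim g^2H/m\le g^2/\Gamma^2\,.
\end{equation}

\emph{Step 3: the bound on $f_0$.} For $j\ne*$, put $\xi_j=x_j-\bar x$. Write $f_0=f_0'+f_0''$, where $f_0'(y)=r_{b(y)}$ and $f_0''(y)=\xi_{j(y)}$ at the states outside $Y_*$, and both vanish elsewhere. By \eqref{eq:q}, \eqref{eq:xbar} and \eqref{eq:decomp},
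\begin{equation}\label{eq:xi}
\xi_j=\gamma\big[(x_*-\bar x)(P_j(Y_*)-\bar p)+P_jf_1+P_jf_0'+P_jf_0''\big]\,.
\end{equation}
Let $k=\lfloor m/1536\rfloor$, which is at least $m/3072$ for large $C_1$. Let $J\subseteq[N]\setminus\{*\}$ have at most $k$ elements. We bound the Euclidean norm over $j\in J$ of each of the four terms.

The first is $\lesssim\sqrt m\cdot gH\cdot m^{-3/2}\le g/\Gamma^2$, by Lemma~\ref{lem:kernels}(a). The second is $\lesssim g/\Gamma$, by Lemma~\ref{lem:kernels}(c) and \eqref{eq:f1}. The third is at most $\sqrt m\,\tau g=g/\Gamma$. For the fourth, let $E_{j'}\subseteq Y_{j'}$ be the set of states $y\in Y\setminus Y_*$ with $j(y)=j'$. The Cauchy--Schwarz inequality gives
\[
\sum_{j\in J}(P_jf_0'')^2\le\sigma\sum_{j'\ne*}p_{j'}\xi_{j'}^2,\qquad\text{where }p_{j'}=\sum_{j\in J}P_j(E_{j'})\,.
\]
The sets $E_{j'}$ are disjoint, so $\sum_{j'}p_{j'}\le k$. By Lemma~\ref{lem:kernels}(a), $p_{j'}\le\sigma(1+2k/m)\le1$. By \eqref{eq:weights}, the fourth norm is thus at most $\sqrt\sigma\,\|\xi\|_{(k)}$.

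Maximizing over $J$ in \eqref{eq:xi} gives $(1-\sqrt\sigma)\|\xi\|_{(k)}\lesssim g/\Gamma$, and so $\|\xi\|_{(k)}\lesssim g/\Gamma$. The weights $m\mu(E_j)$ are at most $1$, and their sum is at most $m\le3072k$. Another application of \eqref{eq:weights} yields
\begin{equation}\label{eq:f0}
m\|f_0\|_\mu^2\le2m\tau^2g^2+2\sum_{j\ne*}m\mu(E_j)\xi_j^2\lesssim g^2/\Gamma^2\,.
\end{equation}

\emph{Step 4: the bound on $\psi$.} We have $\psi_*=\gamma(Q_*-\nu_*)v$. As $Q_*-\nu_*$ vanishes on $Y_*$, \eqref{eq:small} gives $|\psi_*|\lesssim g/\Gamma^2$. For $j\ne*$, \eqref{eq:decomp} and $R_j(Y)=0$ give
\[
\psi_j=\gamma R_jv=\gamma\big[(x_*-\bar x)R_j(Y_*)+R_jf_1+R_jf_0\big]\,.
\]
By Lemma~\ref{lem:kernels}, the Euclidean norm of any $d_0$ of these entries is at most
\[
4gH\sqrt{d_0}\,\rho^7/m+\sqrt2\,\|f_1\|_\mu+\sqrt{2m}\,\|f_0\|_\mu\lesssim g/\Gamma\,.
\]
Here we used \eqref{eq:f1}, \eqref{eq:f0} and the consequence $\sqrt{d_0}\,\rho^7\le1$ of \eqref{eq:rho}.
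\end{proof}

To turn this into a feature map, we use the theorem of \citet{gg1984}, which sharpens a result of \citet{kashin1977}. It states that for $1\le d_0\le N$ there is a subspace $F\subseteq\R^N$ of dimension at most $d_0$ such that
\begin{equation}\label{eq:gg}
\min_{\xi'\in F}\|\xi-\xi'\|_\infty\lesssim\sqrt{\frac{\log(eN/d_0)}{d_0}}\,\|\xi\|_2\qquad\text{for all }\xi\in\R^N\,.
\end{equation}

\begin{lemma}\label{lem:features}
There is a $d$-dimensional feature map, independent of $\beta$, whose uniform approximation error in every $\mathsf M_\beta$ is at most $\epsilon$, with $L=\sqrt d$ and $B=2\sqrt dH$.
\end{lemma}

\begin{proof}
Each $\nu_j$ lies in the span of the functions $\one\{(l,i)=(l',i')\}$ and $\one\{(l,i)=(l',i')\}\ip{e_{t'},k_1+\dots+k_7}$, where $l'\in[n_0]$, $i'\in[m]$ and $t'\in[n]$. Hence the space $F'=\{(\nu_jf)_{j\in[N]}:f\in\R^Y\}$ has dimension at most $n_0m(n+1)\le d_0$. Let $\mathcal V$ be the space of functions on state-action pairs of the form
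\[
\begin{cases}
t_0+\ip{u_b,\theta}+\xi_j&\text{at a decision state, for an available action $b$ of class $j$},\\
t_0+\ip{u_b,\theta}/(\gamma(1-\sigma))&\text{at }\ell_b,\\
t_0\pm t_1&\text{at }s_\pm,
\end{cases}
\]
where $t_0,t_1\in\R$, $\theta\in\R^{d_0}$ and $\xi\in F+F'$. This space does not depend on $\beta$, and its dimension is at most $3d_0+2\le d$.

Given $\beta$ and $\pi$, split $\psi$ into its $d_0$ entries of largest magnitude and the rest. The remaining entries have magnitude at most $\|\psi\|_{(d_0)}/\sqrt{d_0}$. Applying \eqref{eq:gg} to the first part and using Lemma~\ref{lem:misfit}, we find a $\psi'\in F$ with
\[
\|\psi-\psi'\|_\infty\lesssim\sqrt{\frac\iota d}\cdot\frac g\Gamma=\frac{16\epsilon}{C_1}\,.
\]
For large $C_1$ the left side is at most $\epsilon$. Take $t_0=t_1=H/2$, $\theta=gu_\beta$ and $\xi_j=\gamma\nu_jv+\psi'_j$. By \eqref{eq:q}, the resulting element of $\mathcal V$ is uniformly within $\epsilon$ of $q^\pi$. In particular, its supremum norm is at most $2H$.

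By Auerbach's lemma, $(\mathcal V,\|\cdot\|_\infty)$ has a basis of unit vectors whose coordinate functionals have norm one. Use this basis, padded with zero functions, as the features. Then all features lie in $[-1,1]$, and the coefficients of the above approximation lie in $[-2H,2H]$.
\end{proof}

\subsection{The cost of finding the hidden class}

We now show that $T$ queries to $\mathsf M^0_{u_\beta}$ reveal little about the class of $\beta$. The argument is a form of soft covering \citep{wyner1975,han1993}. It has to hold for all planners at once, because a planner knows the vectors $u_b$.

Let $\varpi$ be the distribution $\mathcal N(0,I/d_0)$ on $\R^{d_0}$, conditioned on $\|u\|_2\le2$. The only responses of $\mathsf M^0_u$ whose probabilities depend on $u$ are the transitions from a lottery state to $s_\pm$. The \emph{record} of an interaction is the list $\mathbf r=((b_1,\varsigma_1),\dots,(b_t,\varsigma_t))$ of these transitions, where $\varsigma_i\in\{\pm1\}$. For $\|u\|_2\le2$, put
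\[
Z_u(\mathbf r)=\frac{\prod_i(\frac12+\varsigma_i\chi\ip{u_{b_i},u})}{\int\prod_i(\frac12+\varsigma_i\chi\ip{u_{b_i},u'})\,\varpi(\mathrm du')}\,,\qquad \tilde Z_u(\mathbf r)=\min\{Z_u(\mathbf r),M^{1/4}\}\,.
\]

\begin{lemma}\label{lem:code}
The vectors $u_b$ can be chosen so that \eqref{eq:code} holds and, for every class $j$ and every record $\mathbf r$ of length at most $T$,
\begin{equation}\label{eq:cover}
\frac1M\sum_{i=1}^M\tilde Z_{u_{(j,i)}}(\mathbf r)\ge\int\tilde Z_u(\mathbf r)\,\varpi(\mathrm du)-\frac18\,.
\end{equation}
\end{lemma}

\begin{proof}
Draw the vectors independently from $\varpi$. By Markov's inequality, the density of $\varpi$ is at most $4/3$ times that of $\mathcal N(0,I/d_0)$. The $\chi^2$ and Gaussian tail bounds show that \eqref{eq:code} fails with probability at most
\[
2NMe^{-d_0/4}+3(NM)^2e^{-d_0\tau^2/8}\,.
\]
We have $\log(NM)\le4c_1\Lambda_0$ and $d_0\ge d_0\tau^2\gtrsim\Lambda_0/C_1^4$. So this probability is less than $1/2$ when $c_1$ is small and $C$ is large.

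Fix $j$ and $\mathbf r$, and condition on the at most $T$ vectors whose indices occur in $\mathbf r$. This fixes the function $u\mapsto\tilde Z_u(\mathbf r)$, which has values in $[0,M^{1/4}]$ and has $\varpi$-mean $\bar z\le1$. At least $M-T\ge15M/16$ vectors of class $j$ are still independent draws from $\varpi$. By Hoeffding's inequality, their terms sum to at least $(M-T)\bar z-M/16\ge M(\bar z-1/8)$, except with probability $e^{-\sqrt M/128}$. There are at most $N(2NM+1)^T$ choices of $(j,\mathbf r)$. By \eqref{eq:sizes}, the logarithm of this number is $\lesssim M^{1/3}\log M$. Since $M$ is large, \eqref{eq:cover} fails for some choice with probability less than $1/2$.
\end{proof}

Fix such vectors, and consider a planner that makes at most $T$ queries. Let $\Pb_u$ be the law of its entire interaction with $\mathsf M^0_u$, including its own randomness and its output. Put
\[
\bar\Pb=\int\Pb_u\,\varpi(\mathrm du),\qquad \Pb^j=\frac1M\sum_{i=1}^M\Pb_{u_{(j,i)}}\,.
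\]

\begin{lemma}\label{lem:info}
For every class $j$ and every event $E$, we have $\Pb^j(E)\ge\bar\Pb(E)-1/4$.
\end{lemma}

\begin{proof}
All factors of the likelihood that do not depend on $u$ cancel, so $\mathrm d\Pb_u/\mathrm d\bar\Pb=Z_u(\mathbf r)$. We first bound the mutual information $\mathcal I=\int\mathrm{KL}(\Pb_u\|\bar\Pb)\,\varpi(\mathrm du)$.

After any history, the posterior density of $u\sim\varpi$ is proportional to the density of $\mathcal N(0,I/d_0)$ times a log-concave function. That function is the indicator of a ball times a product of affine functions that are positive on the ball. By the inequality of \citet{bl1976}, multiplying a Gaussian density by a log-concave function and normalizing does not increase the variance of any linear functional. The posterior variance of $\ip{u_b,u}$ is therefore at most $4/d_0$.

A query at $\ell_b$ leaves that state with probability $1/H$, whatever $u$ is. If it does, the outcome is Bernoulli with parameter $\frac12+\chi\ip{u_b,u}\in[\frac14,\frac34]$. For $p,p'$ in this range, $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le\frac{16}3(p-p')^2$. Other queries carry no information about $u$. The chain rule gives
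\[
\mathcal I\le T\cdot\frac1H\cdot\frac{16}3\chi^2\cdot\frac4{d_0}\lesssim\frac{Tg^2}{dH^3}\lesssim c_2\Lambda_0+1\,.
\]
Since $z\log(1/z)\le1$ for $z>0$, the negative part of $\log Z_u$ has expectation at most $1$ under $\Pb_u$. Markov's inequality for the positive part yields
\begin{equation}\label{eq:tail}
\int\Pb_u\big(Z_u>M^{1/4}\big)\,\varpi(\mathrm du)\le\frac{4(\mathcal I+1)}{c_1\Lambda_0}\le\frac18
\end{equation}
when $c_2$ is small and $C$ is large. Now use \eqref{eq:cover} and $\int Z_u\,\varpi(\mathrm du)=1$:
\[
\Pb^j(E)\ge\int_E\Big(\int\tilde Z_u\,\varpi(\mathrm du)-\frac18\Big)\mathrm d\bar\Pb
\ge\bar\Pb(E)-\frac18-\int\Pb_u\big(Z_u>M^{1/4}\big)\,\varpi(\mathrm du)\,.
\]
The claim follows from \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:features}, the class $\{\mathsf M_\beta\}$ has the required features.

We first show that an $\alpha$-optimal policy identifies the class $*$. In $\mathsf M_\beta$, always playing $\beta$ keeps the state in $Y_*$, so $v^\star(s_0)\ge H/2+gH/4$. Apply \eqref{eq:q} and Lemma~\ref{lem:misfit} to $\pi^\star$. For large $C_1$, every action $b$ outside class $*$ has $q^\star(s_0,b)\le H/2+gH/32$. A policy that gives class $*$ probability at most $1/2$ at $s_0$ therefore has suboptimality at least
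\[
\frac12\Big(\frac{gH}4-\frac{gH}{32}\Big)>\frac{gH}{16}=\alpha\,.
\]

Suppose that a planner returns an $\alpha$-optimal policy with probability at least $0.9$, and makes at most $T/20$ queries in expectation, on every $\mathsf M_\beta$. Stop it if it attempts more than $T$ queries. By Markov's inequality, the stopped planner still succeeds with probability at least $0.85$. Let $\mathcal L$ consist of the classes of the actions that it queries at decision states, together with the class, if there is one, to which its output gives probability more than $1/2$ at $s_0$. Then $|\mathcal L|\le T+1$. In $\mathsf M_\beta$, the event $*\notin\mathcal L$ has probability at most $0.15$.

The simulators of $\mathsf M_\beta$ and $\mathsf M^0_{u_\beta}$ differ only for queries of class $*$ at decision states, and such a query puts $*$ into $\mathcal L$. If the planner is run on $\mathsf M^0_{u_\beta}$ with the same features, the event $*\notin\mathcal L$ thus has the same probability. Averaging over the actions $\beta$ of class $j$ gives $\Pb^j(j\notin\mathcal L)\le0.15$ for every $j$. By Lemma~\ref{lem:info}, $\bar\Pb(j\in\mathcal L)\ge0.6$ for every $j$. Summing over $j$ and using \eqref{eq:sizes}, we get
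\[
T+1\ge0.6N\ge2.4T\,,
\]
which is impossible for $T\ge1$. So on some $\mathsf M_\beta$ the expected number of queries exceeds $T/20\ge c_2\Lambda_0H^3/(20\kappa^2\epsilon^2)$.
\end{proof}

\end{document}
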